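# Multiple Kernel Learning at Vanishing Noise: Minimax Rates and the Optimality of Random Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known learning rates of multiple kernel learning (MKL) with a mixed-norm regularizer hold at a fixed noise level. We ask what happens when the noise is small or absent, so that accuracy is limited by the placement of the inputs. For kernels acting on independent coordinates, we determine the minimax risk given the inputs, down to zero noise, and show that mixed-norm MKL attains it. The result covers all isotropic norms when the kernels have equal complexities, and all 2-convex norms when they do not.

For one Sobolev kernel, random inputs are known to lose a logarithmic factor against optimal measurements. We show that many kernels remove this loss. On the $\ell_2$-mixed-norm ball, random inputs are rate-optimal if and only if the number of kernels satisfies $M\gtrsim\log n$. For $\log n\ll M\ll n$ we find the exact remaining factor, which is $\pi^2$ for first-order Sobolev kernels. The main tool is a bound for random matrices with independent blocks, in which the logarithm multiplies only the largest block.

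## 1. Introduction

Multiple kernel learning (Lanckriet et al., 2004) fits a sum of functions from $M$ reproducing kernel Hilbert spaces (RKHSs) and penalizes a norm $\psi$ of the vector of their RKHS norms. The $\ell_1$-norm gives sparse solutions, and the $\ell_p$-norms with $p>1$ give dense ones.

Fast rates for sparse truths were obtained by Koltchinskii and Yuan (2010) and Suzuki and Sugiyama (2013). Kloft and Blanchard (2011) treated $\ell_p$-MKL with uncorrelated kernels. For an arbitrary norm and kernels of complexity $s$, Suzuki (2011) proved the rate
$$
M r^{\frac{2s}{1+s}}n^{-\frac1{1+s}}+\frac{M\log M}{n},\qquad r=\frac{\|\mathbf 1\|_{\psi^*}\|f^*\|_\psi}{M}. \tag{1}
$$
He showed that the first term is minimax for isotropic norms and independent coordinates, and concluded that a dense problem costs as much as $M$ single-kernel problems. The bound requires $M\log M\lesssim\sqrt n$ and $r^{4s/(1-s)}\le n$, and it does not tend to zero with the noise. Recent work on additive models of growing dimension (Ferrere et al., 2026; Jirak et al., 2026) also concerns the noise-dominated regime.

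The restriction on $r$ limits the signal-to-noise ratio. What lies beyond it? There the $M$ components must compete for the same $n$ equations, and gaps between the inputs begin to matter.

For one kernel the noiseless problem is well understood. The best $n$ linear measurements give squared worst-case error of order $n^{-1/s}$. So do Gaussian measurements (Hinrichs et al., 2021) and well-chosen points (Dolbeault et al., 2023). Uniform random points give only $(\log n/n)^{1/s}$ on Sobolev spaces (Krieg et al., 2022).

For $M$ kernels, the usual matrix concentration argument (Rudelson, 1999; Cohen et al., 2013) again loses the factor $(\log n)^{1/s}$. Log-free covariance bounds such as that of Tikhomirov (2018) need a moment equivalence, which a narrow bump in one coordinate violates. The universality bounds of Brailovskaya and van Handel (2024) have sharp leading terms, but their error terms contain higher powers of $\log n$.

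We show that for Sobolev kernels on independent coordinates, with noise variance $\sigma^2$, the minimax risk given the inputs has order
$$
M r^{\frac{2s}{1+s}}\Big(\frac{\sigma^2}{n}\Big)^{\frac1{1+s}}+Mr^2\Big(\frac Mn\Big)^{\frac1s}+\rho^2\Big(\frac{\log n}{n}\Big)^{\frac1s}. \tag{2}
$$
Here $\rho$ is the $\ell_2$-radius of the $\psi$-ball, and $M$ may be proportional to $n$. The second term is the cost of sharing the sample, and the third is the cost of the gaps. These costs add, whereas the usual argument multiplies the factors $M$ and $\log n$. Random inputs therefore become optimal once there are enough kernels. We locate the threshold for every $\ell_p$-norm, compute the exact constant for $\ell_2$, and treat inhomogeneous complexities and some dependent inputs. We also show that orthogonality of the RKHSs is not enough for (2).

Several ideas are borrowed. Our key inequality has the form of Gordon's (1988) inequality for Gaussian matrices. Its proof splits a multiplication operator into raising, lowering and preserving parts, as is standard in free probability (Ricard and Xu, 2006). It also uses the fact, exploited by Bandeira and van Handel (2016), that each term of a low moment involves few variables. The view that unexplained signal acts as extra noise is familiar from Gaussian-design analyses of kernel regression (Cui et al., 2021).

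## 2. Preliminary

### 2.1 Problem Formulation

We observe $y_i=f^*(x_i)+\epsilon_i$ for $i=1,\dots,n$, with $n\ge3$. The inputs $X=(x_i)_{i=1}^n$ are i.i.d. from $\Pi$. Each input has $M$ coordinates $x^{(1)},\dots,x^{(M)}$, and $\mathcal H_m$ is a separable RKHS of measurable functions of $x^{(m)}$. We write $f$ both for $(f_1,\dots,f_M)$ and for $\sum_mf_m$. The $L_2(\Pi)$-norm is $\|f\|$, and the empirical norm is $\|f\|_n$.

Let $\psi$ be a monotone norm on $\mathbb R^M$ with dual $\psi^*$, and put $\|f\|_\psi=\|(\|f_m\|_{\mathcal H_m})_m\|_\psi$. The $\psi$-norm MKL estimator is any
$$
\hat f\in\operatorname*{arg\,min}_f\ \frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\lambda^{(n)}\|f\|_\psi^2 .
$$
Without noise we also allow an interpolant of minimal $\psi$-norm.

We study the minimax risk given the inputs,
$$
\mathcal R(X)=\inf_{\tilde f}\ \sup_{\|f^*\|_\psi\le R}\mathrm E_\epsilon\|\tilde f-f^*\|^2 .
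$$
Thus one set of inputs must serve every truth in the ball. Our upper bounds also hold for a truth fixed in advance, but we do not claim that the logarithmic term is needed in that case. For noiseless data, $\mathcal R_{\rm opt}$ denotes the same quantity with the $n$ evaluations replaced by the best $n$ linear functionals.

Following Suzuki (2011), $\psi$ is *isotropic* if $\|\mathbf 1\|_\psi\|\mathbf 1\|_{\psi^*}\le\bar cM$. The $\ell_p$ and elastic-net norms are isotropic with $\bar c=1$. The norm is *2-convex* if $\{(a_m^2)_m:\|a\|_\psi\le1\}$ is convex, as for $\ell_p$ with $2\le p\le\infty$.

### 2.2 Notations and Assumptions

**Assumption 1 (Noise).** The $\epsilon_i$ are i.i.d. $N(0,\sigma^2)$ with $\sigma\ge0$, independent of $X$.

**Assumption 2 (Independence).** The coordinates $x^{(m)}$ are independent, and every $f_m\in\mathcal H_m$ has mean zero.

**Assumption 3 (Embedding).** For some $s_m\in(0,1)$ and all $f_m\in\mathcal H_m$,
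$$\sup_x|f_m(x)|\le C_1\|f_m\|^{1-s_m}\|f_m\|_{\mathcal H_m}^{s_m}.$$

**Assumption 4 (Spectrum).** The eigenvalues of the integral operator of the $m$-th kernel satisfy $\mu_{\ell,m}\ge c_0\ell^{-1/s_m}$.

Assumption 2 is the setting of Suzuki's lower bound. It is stronger than the incoherence condition behind (1), and we relax it in Section 6. Assumption 4 is needed only for lower bounds.

**Example (Sobolev model).** Let the $x^{(m)}$ be independent and uniform on $[0,1]^{d_m}$. Let $\mathcal H_m$ consist of the mean-zero functions in $W^{\alpha_m,2}$, where the $\alpha_m>d_m/2$ are bounded integers. Then Assumptions 2–4 hold with $s_m=d_m/(2\alpha_m)$.

For $\lambda_1,\dots,\lambda_M>0$ define
$$
|f|_\lambda^2=\sum_m\big(\|f_m\|^2+\lambda_m\|f_m\|_{\mathcal H_m}^2\big),\qquad
D=\sum_{m,\ell}\frac{\mu_{\ell,m}}{\mu_{\ell,m}+\lambda_m},\qquad
L=\max_m\sup_{x,\,f_m\ne0}\frac{f_m(x)^2}{|f_m|_\lambda^2}.
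$$
So $D$ is the total effective dimension, and $L$ is the largest leverage of a single kernel. Put $\lambda_m(J)=(C_1^2/J)^{1/s_m}$. By Assumption 3, the choice $\lambda_m=\lambda_m(J_m)$ gives
$$
f_m(x)^2\le J_m|f_m|_\lambda^2,\qquad L\le\max_mJ_m,\qquad D\le\sum_mJ_m. \tag{3}
$$

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $C_1,c_0,\bar c$, the range of the $s_m$, and the bound on the $\alpha_m$. They do not depend on $n,M,R$ or $\sigma$.

## 3. Convergence Rate of $\psi$-norm MKL

The analysis rests on a comparison of the empirical and population norms.

**Theorem 1.** *For each $\varepsilon>0$ there is $K_\varepsilon$, depending only on $\varepsilon$, such that the following holds under Assumption 2. If $D\le n$, then with probability at least $1-K_\varepsilon n^2e^{-n/(K_\varepsilon L)}$,*
$$
\big|\,\|f\|_n-\|f\|\,\big|\le\Big(\sqrt{D/n}+\varepsilon\Big)|f|_\lambda\qquad\text{for all }f .
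$$

The proof is in Appendix A. The sample size required is of order $D+L\log n$, in place of $(\sum_mJ_m)\log n$.

The matrix form of the theorem (Lemma 12) applies to the block-independent model, for which Bryson et al. (2021) proved the Marchenko–Pastur law. Suppose the i.i.d. rows of an $n\times D$ matrix $A$, with $D\le n$, consist of independent centered isotropic blocks of squared length at most $L$. If $L=o(n/\log n)$, then with probability tending to one all singular values of $A/\sqrt n$ lie within $\sqrt{D/n}+o(1)$ of $1$. These are the Gaussian edges.

The order $n/\log n$ is sharp. A block uniform on $\{\pm\sqrt L\,e_j\}_{j\le L}$ with $L\ge3n/\log n$ produces a zero column with high probability (Lemma 14).

**Theorem 2.** *Suppose Assumptions 1–3 hold. Let $J_m>0$ satisfy $\sum_mJ_m\le n/16$ and $\max_mJ_m\le cn/\log n$, and put*
$$\Lambda=\sup_{\|a\|_\psi\le1}\sum_m\lambda_m(J_m)a_m^2 .$$
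*With probability at least $1-1/n$ over $X$, for all $f^*$ and all $\lambda^{(n)}\ge2\Lambda$,*
$$
\mathrm E_\epsilon\|\hat f-f^*\|^2\le\frac{64\sigma^2}{n}\sum_mJ_m+16\lambda^{(n)}\|f^*\|_\psi^2 .
$$
*If $\sigma=0$, the minimal-norm interpolant has squared error at most $4\Lambda\|f^*\|_\psi^2$.*

The proof is in Appendix B. One may read $J_m$ as the number of equations allotted to kernel $m$. A single allotment gives the sharp rate for 2-convex norms (Section 5). For norms such as $\ell_1$, we let the allotment depend on the function.

## 4. Analysis on Homogeneous Settings

In this section $s_m=s$ for all $m$. Put $r=\|\mathbf 1\|_{\psi^*}R/M$ and $\rho=\sup_{\|a\|_\psi\le R}\|a\|_{\ell_2}$. Let $\mathcal E_1,\mathcal E_2,\mathcal E_3$ be the three terms of (2), and let $\mathcal E$ be their sum.

### 4.1 Convergence Rate

**Theorem 3.** *Suppose Assumptions 1–3 hold and $M\le n$. Take $\lambda^{(n)}=C\mathcal E/R^2$ with $C$ large enough. With probability at least $1-1/n$ over $X$,*
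$$\sup_{\|f^*\|_\psi\le R}\mathrm E_\epsilon\|\hat f-f^*\|^2\lesssim\mathcal E .$$
*If $\sigma=0$, the same holds for the minimal-norm interpolant.*

The proof is in Appendix B.

**Comparison with existing bounds.** Unlike (1), this bound allows $M$ up to $n$, places no restriction on $r$, and has no $M\log M/n$ term. Without noise, the exponent of $n$ improves from $1/(1+s)$ to $1/s$.

When $\mathcal E_1$ dominates, MKL costs as much as $M$ single-kernel problems with $n$ samples each, as Suzuki found. When $\mathcal E_2$ dominates, it costs as much as $M$ problems with $n/M$ optimally placed samples each.

### 4.2 Minimax Lower Bound

**Theorem 4.** *Suppose Assumptions 1–4 hold, $\psi$ is isotropic, $M\le n/2$ and $nr^2\ge2\bar c^2\sigma^2$.*

1. *For every $X$, $\mathcal R(X)\gtrsim\mathcal E_1+\mathcal E_2$.*
2. *$\mathcal R_{\rm opt}\asymp\mathcal E_2$.*
3. *In the Sobolev model with $n$ large, $\mathcal R(X)\asymp\mathcal E$ with probability at least $1-2/n$.*

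The proof is in Appendix C. The condition on $nr^2$ corresponds to the one in Suzuki's lower bound, and it is empty when $\sigma=0$.

### 4.3 When Random Inputs Are Optimal

For the $\ell_p$-norm, $Mr^2=M^{1-2/p}R^2$ and $\rho^2=M^{(1-2/p)_+}R^2$. Substituting these into Theorem 4 gives the following.

**Corollary 5.** *Consider the noiseless Sobolev model with the $\ell_p$-norm, $M\le n/2$ and $n$ large. With probability at least $1-2/n$,*
$$
\frac{\mathcal R(X)}{\mathcal R_{\rm opt}}\asymp1+M^{(2/p-1)_+}\Big(\frac{\log n}{M}\Big)^{1/s}.
$$
*Hence random inputs are rate-optimal if and only if $M\gtrsim(\log n)^{1/(1-s(2/p-1)_+)}$.*

The threshold is $\log n$ for $p\ge2$ and rises to $(\log n)^{1/(1-s)}$ at $p=1$.

In the noisy regime, the $\ell_1$-ball is no harder than the $\ell_\infty$-ball inscribed in it. This fact underlies Suzuki's conclusion that $\ell_1$ has the best bound among isotropic norms. Without noise it fails for $1\ll M\ll(\log n)^{1/(1-s)}$, because the $\ell_1$-ball can place its whole radius in one gap.

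### 4.4 The Exact Constant

**Theorem 6.** *Suppose Assumptions 2 and 3 hold, $\sigma=0$, $\psi=\ell_2$, and all kernels have the same eigenvalues $\mu_\ell\sim\bar\mu\,\ell^{-1/s}$. If $M/\log n\to\infty$ and $M/n\to0$, then in probability*
$$
\frac{\mathcal R(X)}{\mathcal R_{\rm opt}}\longrightarrow P_s:=\frac{1-s}{s}\left(\frac{\pi s}{(1-s)\sin\pi s}\right)^{1/s}.
$$
*The minimal-norm interpolant attains $\mathcal R(X)$.*

The proof is in Appendix D. The limit does not depend on the eigenfunctions. Since $P_{1/2}=\pi^2$, the worst-case $L_2$-error of additive first-order Sobolev interpolation at random inputs is asymptotically $\pi$ times that of the best $n$ linear measurements. For fixed $M$ the same ratio grows like $\log n$.

## 5. Analysis on Inhomogeneous Settings

For general $s_m$ define
$$
\Phi(u)=\max_{\|a\|_\psi\le R}\sum_m|a_m|^{\frac{2s_m}{1+s_m}}u^{\frac1{1+s_m}},\qquad
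\Gamma=\max_{\|a\|_\psi\le R}\sum_ma_m^2\Big(\frac{\log n}n\Big)^{1/s_m}.
$$
The function $(\sigma^2+\Phi(u))/u$ decreases continuously from $\infty$ to $0$. So there is a unique pair $u,\Delta>0$ with
$$
\Delta=\Phi(u),\qquad u=\frac{\sigma^2+\Delta}{n}. \tag{4}
$$
Thus $\Delta$ is the usual noisy rate, with the error itself added to the noise variance.

**Theorem 7.** *Suppose Assumptions 1–4 hold.*

1. *If $\psi$ is 2-convex and $\lambda^{(n)}=C(\Delta+\Gamma)/R^2$ with $C$ large enough, then with probability at least $1-1/n$,*
$$\sup_{\|f^*\|_\psi\le R}\mathrm E_\epsilon\|\hat f-f^*\|^2\lesssim\Delta+\Gamma.$$
2. *Let $\psi$ be any monotone norm and suppose $\Delta\ge Mu$. Then $\mathcal R(X)\gtrsim\Delta$ for every $X$, and $\mathcal R_{\rm opt}\gtrsim\Delta$ if $\sigma=0$. In the Sobolev model with $n$ large, also $\mathcal R(X)\gtrsim\Gamma$ with probability at least $1-1/n$.*

The proof is in Appendix C. Without noise, the condition $\Delta\ge Mu$ is simply $M\le n$.

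For example, take the noiseless Sobolev model and the unit $\ell_\infty$-ball, with $M=n^{o(1)}$. Let $M_1\ge1$ kernels have complexity $s$ and the others $s'<s$. Then
$$\Delta\asymp M_1(M_1/n)^{1/s},\qquad \Gamma\asymp M_1(\log n/n)^{1/s}.$$
The gaps are harmless exactly when $M_1\gtrsim\log n$. Only the most complex kernels count toward the threshold.

## 6. Generalization of Input Distribution

Independence cannot be replaced by orthogonality, which is the strongest form of the incoherence condition behind (1).

**Proposition 8.** *Let $s=1/(2\alpha)$ with $\alpha\in\mathbb N$, and let $M\le n/\log n$ be a power of two. There are mutually orthogonal RKHSs of mean-zero functions, satisfying Assumptions 3 and 4, such that on the unit $\ell_\infty$-ball*
$$\mathcal R(X)\gtrsim M\,(M\log n/n)^{1/s}$$
*with probability tending to one.*

Making the coordinates in this example independent, with the same marginals, lowers the noiseless risk to $O(M((M+\log n)/n)^{1/s})$ by Theorem 3.

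Some dependence is nevertheless allowed.

**Assumption 5 (Conditional independence).** The coordinates are independent given a latent variable $\xi$, and for all $f$,
$$\|f\|^2\le K\sum_m\mathrm E\operatorname{Var}(f_m\mid\xi).$$

**Theorem 9.** *Theorems 2 and 7 remain true with Assumption 5 in place of Assumption 2. All constants, including the numerical ones in Theorem 2, then depend also on $K$.*

This covers mean-zero RKHSs under a Gaussian copula whose correlation matrix has spectrum in $[\kappa,\kappa']$, with $\kappa>0$. To see this, write the Gaussian vector as $\xi+\sqrt\kappa\,g$ with $g$ standard and independent of $\xi$. Hermite expansion gives $\mathrm E\operatorname{Var}(f_m\mid\xi)\ge\kappa\|f_m\|^2$. It also gives $\|f\|^2\le\kappa'\sum_m\|f_m\|^2$, since entrywise powers of the correlation matrix have norm at most $\kappa'$. So $K=\kappa'/\kappa$ works.

The proofs for this section are in Appendix E.

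## 7. Conclusion and Future Work

At low noise, the risk of MKL has two sources besides the noise: the kernels share $n$ equations, and the inputs leave gaps. With independent coordinates these costs add. Logarithmically many kernels then make random inputs as informative as optimal measurements, up to a constant, on dense balls.

Two questions remain open. For norms that are not 2-convex, we have matched the lower bound $\Delta+\Gamma$ only in the homogeneous isotropic case. We have also found the exact constant only for the $\ell_2$-norm.

## Appendix A. Proof of Theorem 1

Let $E=\bigoplus_mE_m$ be a separable Hilbert space with norm $|\cdot|$. For each *site* $a=(i,m)\in[n]\times[M]$, let $Z_a\in E_m$ be a centered random vector with $|Z_a|^2\le L$. Assume that the $Z_a$ are independent. Define
$$
(Av)_i=\sum_m\langle Z_{im},v\rangle,\qquad\Sigma_i=\sum_m\mathrm E\,Z_{im}\otimes Z_{im},\qquad D_m=\max_i\mathrm E|Z_{im}|^2,
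$$
and let $D\ge\sum_mD_m$.

For a random vector $v$ that is a function of the $Z_a$, put $\|v\|_2^2=\mathrm E|v|^2$. We use the orthogonal Hoeffding decomposition $v=\sum_Sv_S$ over sets of sites. Here $v_S$ depends only on $(Z_a)_{a\in S}$, and $\mathrm E_av_S=0$ for $a\in S$, where $\mathrm E_a$ integrates out $Z_a$. The *degree* of $v$ is the largest $|S|$ with $v_S\neq0$. Multiplication by $A$ or $A^*$ raises the degree by at most one.

**Lemma 10.** *Let $0\preceq Q\preceq I$ be a fixed $n\times n$ matrix and put $\Sigma_Q=\sum_iQ_{ii}\Sigma_i$. If $v$ has degree at most $k$, then*
$$
\big|\,\|Q^{1/2}Av\|_2-\|\Sigma_Q^{1/2}v\|_2\,\big|\le\big(\sqrt D+4\sqrt{Lk}\big)\|v\|_2 .
$$

*Proof.* Let $\|v\|_2=1$. If $a\notin S$, then $\langle Z_a,v_S\rangle$ has a single Hoeffding component, with index $S\cup a$. If $a\in S$, it has components only at $S\setminus a$ and $S$. Collecting the three kinds gives
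$$Av=A^+v+A^-v+A^0v.$$
Below, $w$ is an $\mathbb R^n$-valued random vector with $\|w\|_2=1$. We write $v_{S,m}$ and $w_{S,i}$ for blocks and coordinates.

*Step 1: the preserving part.* By Cauchy–Schwarz over the at most $k$ sites of $S$,
$$
\mathrm E\langle w,A^0v\rangle\le\sqrt L\sum_S\sum_{(i,m)\in S}\|w_{S,i}\|_2\|v_{S,m}\|_2\le\sqrt{Lk}\sum_S\|w_S\|_2\|v_S\|_2\le\sqrt{Lk}.
$$

*Step 2: the lowering part.* Let $n_m(S)$ be the number of sites of $S$ with second index $m$. Since $w_{S\setminus a}$ is independent of $Z_a$,
$$
\mathrm E\langle w,A^-v\rangle\le\sum_{|S|\le k}\sum_m\|v_{S,m}\|_2\sqrt{D_m}\sum_{i:(i,m)\in S}\|w_{S\setminus(i,m),i}\|_2 .
$$
Apply Cauchy–Schwarz over $(S,m)$ and then over $i$, and substitute $U=S\setminus(i,m)$. The square of the right side is at most
$$
\sum_{|U|<k}\|w_U\|_2^2\sum_mD_m\,(n_m(U)+1)\le D+Lk .
$$

*Step 3: the raising part.* Write $i(a)$ for the first index of $a$. Then
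$$
\|Q^{1/2}A^+v\|_2^2=\sum_T\sum_{a,b\in T}Q_{i(a)i(b)}\,\mathrm E\big[\langle Z_a,v_{T\setminus a}\rangle\langle Z_b,v_{T\setminus b}\rangle\big].
$$
The terms with $a=b$ sum to
$$\sum_S\sum_{a\notin S}Q_{i(a)i(a)}\,\mathrm E\langle v_S,(\mathrm E\,Z_a\otimes Z_a)v_S\rangle.$$
This is $\|\Sigma_Q^{1/2}v\|_2^2$ minus the corresponding terms with $a\in S$, which total at most $Lk$.

For the terms with $a\ne b$, fix $U=T\setminus\{a,b\}$. For $a\notin U$ put
$$Y_a=\mathrm E_a[v_{U\cup a}\otimes Z_a]\in E\otimes E,\qquad\text{so that}\quad \|Y_a\|_2^2\le L\|v_{U\cup a}\|_2^2.$$
Let $F$ be the isometry exchanging the two tensor factors. Conditioning on the sites in $U$ shows that the expectation in the $(a,b)$ term equals $\mathrm E\langle Y_a,FY_b\rangle$.

Put $Y^i=\sum_{a\notin U,\,i(a)=i}Y_a$. Its summands lie in the mutually orthogonal spaces $E\otimes E_m$. Hence
$$
\Big|\sum_{a\ne b}Q_{i(a)i(b)}\langle Y_a,FY_b\rangle\Big|\le\Big|\sum_{i,j}Q_{ij}\langle Y^i,FY^j\rangle\Big|+\sum_a|Y_a|^2\le2\sum_a|Y_a|^2 .
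$$
Taking expectations and summing over $U$ gives at most $2L\sum_S|S|\,\|v_S\|_2^2\le2Lk$. Therefore
$$\big|\,\|Q^{1/2}A^+v\|_2-\|\Sigma_Q^{1/2}v\|_2\,\big|\le\sqrt{3Lk}.$$

The three steps give the bound $\sqrt{Lk}+\sqrt{D+Lk}+\sqrt{3Lk}\le\sqrt D+4\sqrt{Lk}$. ∎

**Lemma 11.** *Let $P$ be a fixed operator from $\mathbb R^n$ to a Hilbert space, and let $k\in\mathbb N$. With probability at least $1-ne^{-2k}$,*
$$
\|PA\|_{\rm op}\le e\Big[\Big\|\sum_i|Pe_i|^2\,\Sigma_i\Big\|_{\rm op}^{1/2}+\|P\|_{\rm op}\big(\sqrt D+4\sqrt{Lk}\big)\Big].
$$

*Proof.* Scale so that $\|P\|_{\rm op}=1$. Let $b$ be the bracket and put $T=(P^*P)^{1/2}A$. By Lemma 10, $T$ has norm at most $b$ on random vectors of degree at most $k$. By duality, so does $T^*$ on those of degree at most $k-1$. Now
$$\operatorname{tr}(TT^*)^k=\sum_{i=1}^n|\cdots T^*TT^*e_i|^2,$$
with $k$ alternating factors. Thus $\mathrm E\|T\|_{\rm op}^{2k}\le nb^{2k}$, and Markov's inequality finishes the proof. ∎

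**Lemma 12.** *Suppose $D\le n$ and $\Sigma:=\frac1n\sum_i\Sigma_i\preceq I$. With probability at least $1-K_\varepsilon n^2e^{-n/(K_\varepsilon L)}$,*
$$\big|\,|Av|/\sqrt n-|\Sigma^{1/2}v|\,\big|\le(\sqrt{D/n}+\varepsilon)|v|\qquad\text{for all }v\in E.$$

*Proof.* Fix $\eta\in(0,1/8]$ and put $k=\lfloor\eta^2n/L\rfloor$. We may assume $k\ge1$, since otherwise the claim is empty for large $K_\varepsilon$. Let $\gamma=\sqrt{D/n}+8\eta$ and
$$\mathcal C=\{(x^2,y^2):x\ge0,\ 0\le y\le1,\ |x-y|\le\gamma\}\subset[0,9]\times[0,1].$$
This set is convex, because $(\sqrt{z_1}-\sqrt{z_2})^2$ is a convex function. By Lemma 10 with $Q=I$, it contains $(\|Av\|_2^2/n,\|\Sigma^{1/2}v\|_2^2)$ whenever $\|v\|_2=1$ and $v$ has degree at most $2k+2$.

For a unit vector $\theta\in\mathbb R^2$, put
$$W=\theta_1A^*A/n+\theta_2\Sigma,\qquad h=\max_{z\in\mathcal C}\langle\theta,z\rangle\ge0.$$
Multiplication by $W$, compressed to degree at most $2k+2$, has spectrum in $[h-20,h]$. Multiplication by $W$ raises the degree by at most two. Applying $(W-h+10)^kW$ to a fixed orthonormal basis of $E$ therefore gives
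$$
\mathrm E\operatorname{tr}\big[W^2(W-h+10)^{2k}\big]\le10^{2k}\,\mathrm E\|W\|_{\rm HS}^2\le3n^2\,10^{2k}.
$$
The last step uses $\mathrm E(\sum_m|Z_{im}|^2)^2\le D^2+LD\le2n^2$ and $\|\Sigma\|_{\rm HS}\le n$. So $W$ has an eigenvalue above $h+\eta$ with probability at most $3n^2\eta^{-2}(1+\eta/10)^{-2k}$.

Take a union bound over an $\eta$-net of directions $\theta$ that contains $(1,0)$. Outside the exceptional event, for every unit $v\in E$ the point $(|Av|^2/n,|\Sigma^{1/2}v|^2)$ has norm at most $10$. It therefore lies within $21\eta$ of $\mathcal C$. The difference in the lemma is then at most $\gamma+2\sqrt{21\eta}$. Choose $\eta$ small in terms of $\varepsilon$. ∎

*Proof of Theorem 1.* Let $E_m$ be $\mathcal H_m$ with the norm $|\cdot|_\lambda$, and let $Z_{im}$ represent evaluation at $x_i^{(m)}$. These vectors are independent and centered, with $|Z_{im}|^2\le L$ and $\sum_m\mathrm E|Z_{im}|^2=D$. Moreover $|Af|^2=n\|f\|_n^2$ and $|\Sigma^{1/2}f|=\|f\|\le|f|_\lambda$. Apply Lemma 12. ∎

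## Appendix B. Proofs of Theorems 2 and 3

Write $\langle\epsilon,g\rangle_n=\frac1n\sum_i\epsilon_ig(x_i)$.

**Lemma 13.** *Suppose that $B\ge2$ and that, for all $g$,*
$$
\|g\|^2\le B\|g\|_n^2+\Lambda_1\|g\|_\psi^2,\qquad\langle\epsilon,g\rangle_n^2\le V\big(\|g\|^2+\Lambda_2\|g\|_\psi^2\big).
$$
*If $\lambda^{(n)}\ge\Lambda_1+\Lambda_2$, then*
$$\|\hat f-f^*\|^2\le4B^2V+4B\lambda^{(n)}\|f^*\|_\psi^2.$$
*Without noise, the minimal-norm interpolant has squared error at most $4\Lambda_1\|f^*\|_\psi^2$.*

*Proof.* Put $g=\hat f-f^*$ and $T=\|g\|_n^2+\lambda^{(n)}(\|\hat f\|_\psi^2+\|f^*\|_\psi^2)$. The first hypothesis and the triangle inequality give $\|g\|^2+\Lambda_2\|g\|_\psi^2\le BT$. The optimality of $\hat f$ gives
$$
T\le2\langle\epsilon,g\rangle_n+2\lambda^{(n)}\|f^*\|_\psi^2\le T/2+2BV+2\lambda^{(n)}\|f^*\|_\psi^2 .
$$
This proves the first claim. For the interpolant, $\|g\|_n=0$ and $\|g\|_\psi\le2\|f^*\|_\psi$. ∎

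*Proof of Theorem 2.* Theorem 1 with $\varepsilon=1/4$ and (3) give $\|g\|\le\|g\|_n+\frac12|g|_\lambda$ for all $g$, with probability at least $1-1/n$. Squaring gives
$$
\|g\|^2\le4\|g\|_n^2+\sum_m\lambda_m\|g_m\|_{\mathcal H_m}^2. \tag{5}
$$
Also $\langle\epsilon,g\rangle_n^2\le V|g|_\lambda^2$ with $V=|A^*\epsilon/n|^2$, and $\mathrm E_\epsilon V\le\sigma^2\sum_mJ_m/n$. Apply Lemma 13 with $B=4$ and $\Lambda_1=\Lambda_2=\Lambda$. ∎

*Proof of Theorem 3.* Write $\lambda(J)=(C_1^2/J)^{1/s}$. For $g\ne0$ put $t_m=M\|g_m\|_{\mathcal H_m}/\|g\|_{\ell_1}$, and let $j(m)$ be the least integer $j\ge0$ with $2^{j/s}\ge t_m$. Since $\sum_mt_m=M$,
$$
\#\{m:j(m)\ge j\}\le M2^{-\frac{j-1}s},\qquad\sum_m2^{\frac{j(m)}s}\le CM,\qquad\sum_m2^{-\frac{j(m)}s}\|g_m\|_{\mathcal H_m}^2\le\frac{\|g\|_{\ell_1}^2}M. \tag{6}
$$

*Step 1: the inputs.* We show that with probability at least $1-1/n$, for all $g$,
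$$
\|g\|^2\le4\|g\|_n^2+C\Big(\frac Mn\Big)^{1/s}\frac{\|g\|_{\ell_1}^2}M+C\Big(\frac{\log n}n\Big)^{1/s}\|g\|_{\ell_2}^2. \tag{7}
$$
If $M\le\log n$, this follows from (5) with $J_m=cn/\log n$. Otherwise fix a small $c_1>0$ and put
$$j_*=\lfloor\log_2(M/\log n)\rfloor,\qquad L_j=2^jc_1n/M\quad(0\le j\le j_*).$$
Call a partition $(I_0,\dots,I_{j_*})$ of $[M]$ *admissible* if $|\bigcup_{l\ge j}I_l|\le M2^{-(j-1)/s}$ for all $j$. For such a partition, use $\lambda_m=\lambda(L_j)$ on $I_j$, and define $A$ and $\Sigma$ as in the proof of Theorem 1. Let $A_j$ and $A_{>j}$ be the restrictions of $A$ to the kernels in $I_j$ and in $\bigcup_{l>j}I_l$.

Put $\delta=(1-s)/(2s)$ and $w_j=2^{-j\delta}+2^{j-j_*}$. Let $N_j$ be the number of possible tails $(I_l)_{l\ge j}$. For $0<x\le M$, the set $[M]$ has at most $(eM/x)^x$ subsets of size at most $x$. Hence
$$\log N_j\le\sum_{l\ge\max(j,1)}M2^{-(l-1)/s}(1+l/s)\le CM2^{-j(1+\delta)}.$$
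With $k_j=\lceil\log N_j+5\log n\rceil$, it follows that
$$
L_jk_j+\sum_{l\ge j}|I_l|L_l\le Cc_1nw_j, \tag{8}
$$
where $C$ does not depend on $c_1$.

Fix $j$ and a tail. If $c_1$ is small, Lemma 12 and (8) show that $A_j^*A_j/n$ is within $1/4$ of its mean in operator norm, except with probability $n^2e^{-2k_j}$.

Next condition on the coordinates in $\bigcup_{l>j}I_l$, and apply Lemma 11 to $A_j$ with $P=A_{>j}^*$. Here $\Sigma_i\preceq I$ and $|Pe_i|^2\le\sum_{l>j}|I_l|L_l$. So, except with probability $ne^{-2k_j}$,
$$
\|A_{>j}^*A_j\|_{\rm op}\le C\sqrt{c_1w_j}\,\big(n+\sqrt n\,\|A_{>j}\|_{\rm op}\big).
$$
The total failure probability over all $j$ and all tails is at most $\sum_j2n^2N_je^{-2k_j}\le1/n$.

Since $\sum_j\sqrt{w_j}\le C$, every admissible partition then satisfies
$$
\|A^*A/n-\Sigma\|_{\rm op}\le\tfrac14+C\sqrt{c_1}\,\big(1+\|A\|_{\rm op}/\sqrt n\big).
$$
As $\Sigma\preceq I$, for small $c_1$ this forces $\|A\|_{\rm op}\le2\sqrt n$. The right side is then at most $1/2$. Thus (5) holds for all admissible partitions at once.

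Given $g$, put kernel $m$ in class $\min(j(m),j_*)$. This partition is admissible by (6). The last inequality in (6) and $L_{j_*}\asymp n/\log n$ now give (7).

*Step 2: the noise.* Let $\sigma>0$ and $J=(nr^2/\sigma^2)^{s/(1+s)}$. Put
$$
U_{m,j}=\frac n{\sigma^2J}\sup_{g_m\neq 0}\frac{\langle\epsilon,g_m\rangle_n^2}{\|g_m\|^2+\lambda(2^jJ)\|g_m\|_{\mathcal H_m}^2}.
$$
Given $X$, this is the squared norm of a centered Gaussian vector, with mean at most $2^j$ by (3). So $\mathrm E_\epsilon U_{m,j}^q\le C2^{jq}$ for $q=2/(1-s)$. Using $U\le2^{j/s}+2^{-j(q-1)/s}U^q$ and (6),
$$
\sum_mU_{m,j(m)}\le CM+\sum_m\sum_{j\ge0}2^{-j(q-1)/s}U_{m,j}^q=:\Xi .
$$
The variable $\Xi$ does not depend on $g$. Since $q-(q-1)/s=-1/s$, we have $\mathrm E_\epsilon\Xi\le CM$. Cauchy–Schwarz and (6) give
$$
\langle\epsilon,g\rangle_n^2\le\frac{\sigma^2J\,\Xi}n\Big(\|g\|^2+\lambda(J)\frac{\|g\|_{\ell_1}^2}M\Big). \tag{9}
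$$

*Step 3: conclusion.* We have $\|g\|_{\ell_1}\le Mr\|g\|_\psi/R$ and $\|g\|_{\ell_2}\le\rho\|g\|_\psi/R$. So (7) and (9) give the hypotheses of Lemma 13 with
$$\Lambda_1R^2\lesssim\mathcal E_2+\mathcal E_3,\qquad \Lambda_2R^2\lesssim\mathcal E_1,\qquad \mathrm E_\epsilon V\lesssim\mathcal E_1.$$
If $\sigma=0$, take $V=\Lambda_2=0$. ∎

## Appendix C. Proofs of Theorems 7 and 4

We use the following observation several times. If $f$ lies in the ball and all its measurements vanish, then $f$ and $-f$ generate the same data, so the minimax risk is at least $\|f\|^2$.

**Lemma 14.** *If $n$ points fall independently into $N\ge3n/\log n$ equally likely cells, then some cell is empty with probability at least $1-\exp(-3\sqrt n/\log n)$.*

*Proof.* Each cell is empty with probability $(1-1/N)^n\ge n^{-1/2}$. Occupancy counts are negatively associated (Dubhashi and Ranjan, 1998). So all cells are occupied with probability at most $(1-n^{-1/2})^N$. ∎

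*Proof of Theorem 7.* Let $a\ge0$ attain $\Phi(u)$, and put $J_m^*=(a_m^2/u)^{s_m/(1+s_m)}$. By (4), $\sum_mJ_m^*=\Delta/u\le n$.

*Upper bound.* In the variables $a_m^2$, we are maximizing a concave function over a convex set. Its slope at zero is infinite, so all $a_m>0$. The first-order condition gives, for $\|b\|_\psi\le R$,
$$
\sum_m\frac{s_m}{1+s_m}(J_m^*)^{-1/s_m}b_m^2\le\sum_m\frac{s_m}{1+s_m}uJ_m^*\le\Delta .
$$
Apply Theorem 2 with $J_m=c\min(J_m^*,n/\log n)$. Then $\Lambda R^2\lesssim\Delta+\Gamma$ and $\sigma^2\sum_mJ_m/n\le\sigma^2\Delta/(nu)\le\Delta$.

*Lower bound $\Delta$.* Put $N_m=\lfloor4J_m^*\rfloor$ and $N=\sum_mN_m$. Since $\Delta\ge Mu$, we have $N\ge3\Delta/u$. Let $\phi_{\ell,m}$ be the orthonormal eigenfunctions, and consider the cube
$$\Big\{\sum_m\sum_{\ell\le N_m}\theta_{\ell,m}\phi_{\ell,m}:\ |\theta_{\ell,m}|\le b\Big\},\qquad b^2=cu .$$
On this cube $\|f_m\|_{\mathcal H_m}^2\le b^2N_m^{1+1/s_m}/c_0\le a_m^2$ for small $c$. So the cube lies in the ball.

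Suppose first that $\Delta\ge\sigma^2$. Then $n\le2\Delta/u$. Intersect the cube with the common kernel of any $n$ linear functionals. An extreme point of the intersection has at least $N-n$ coordinates equal to $\pm b$. Its squared norm is at least $(N-n)b^2\ge c\Delta$. This bounds both $\mathcal R(X)$ and $\mathcal R_{\rm opt}$.

Suppose next that $\Delta<\sigma^2$. Then $n/\sigma^2\le2/u$. Assumptions 3 and 4 give $\sum_{\ell\le N_m}\phi_{\ell,m}(x)^2\le CN_m$. So the Fisher informations $I_{\ell,m}=\sigma^{-2}\sum_i\phi_{\ell,m}(x_i)^2$ have average at most $C/u$.

Give each coordinate the prior density $b^{-1}\cos^2(\pi\theta/2b)$ on $[-b,b]$. The van Trees inequality (Gill and Levit, 1995) bounds its Bayes risk below by $(I_{\ell,m}+\pi^2/b^2)^{-1}$. By Jensen's inequality, the sum of these bounds is $\gtrsim Nu\ge\Delta$.

*Lower bound $\Gamma$.* Divide $[0,1]^{d_m}$ into $\lceil(3n/\log n)^{1/d_m}\rceil^{d_m}$ equal cubes. Since $M\le n$, Lemma 14 shows that for large $n$ every coordinate has an empty cube, with probability at least $1-1/n$.

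Rescale a fixed smooth, compactly supported, mean-zero bump into that cube. This gives $g_m$ with $\|g_m\|_{\mathcal H_m}=1$ and $\|g_m\|^2\gtrsim(\log n/n)^{1/s_m}$. If the vector $a'$ attains $\Gamma$, then $\sum_ma'_mg_m$ lies in the ball, vanishes on $X$, and has squared norm $\gtrsim\Gamma$. ∎

*Proof of Theorem 4.* By isotropy, $\|(r/\bar c)\mathbf 1\|_\psi\le R$. Hence
$$\Phi(u)\ge M(r/\bar c)^{\frac{2s}{1+s}}u^{\frac1{1+s}}.$$
Inserting $u\ge\sigma^2/n$ gives $\Delta\gtrsim\mathcal E_1$, and inserting $u\ge\Delta/n$ gives $\Delta\gtrsim\mathcal E_2$.

We check that $\Delta\ge Mu$. If $\Delta\ge\sigma^2$, then $\Delta/u\ge n/2\ge M$. Otherwise $u\le2\sigma^2/n\le(r/\bar c)^2$, and the last display applies. Since $\Gamma=\mathcal E_3$, all the lower bounds follow from Theorem 7. Theorem 3 gives the upper bound in part 3.

It remains to show $\mathcal R_{\rm opt}\lesssim\mathcal E_2$. Put $J=c_1n/M$ and $t^2=\lambda(J)Mr^2$. The derivation of (9) works for any $J>0$. It also applies to the isonormal Gaussian process on $L_2(\Pi)$, with $\sigma^2/n$ replaced by $1$. So the set $\{\|f\|_\psi\le R,\ \|f\|\le t\}$ has Gaussian width at most $C\sqrt{c_1n}\,t$.

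A symmetric convex set of Gaussian width $w$ has a section of codimension $n$ and radius at most $Cw/\sqrt n$ (Pajor and Tomczak-Jaegermann, 1986). For small $c_1$ this radius is less than $t$. By convexity, the same section of the whole ball has radius less than $t$. Any element of the ball consistent with these $n$ measurements has error at most $2t$, and $t^2\asymp\mathcal E_2$. ∎

## Appendix D. Proof of Theorem 6

Take $R=1$ and put $\nu=\bar\mu(M/n)^{1/s}$. The ball is an ellipsoid, so $\mathcal R_{\rm opt}$ is its $(n+1)$-st squared semi-axis, and $\mathcal R_{\rm opt}\sim\nu$. The error of the minimal-norm interpolant is the orthogonal projection of $f^*$ onto $\{\|f\|_n=0\}$. Therefore the interpolant is minimax and
$$\mathcal R(X)=\sup\{\|f\|^2:\|f\|_{\ell_2}\le1,\ \|f\|_n=0\}.$$
For $\tau>0$ put
$$
q_\kappa(\tau)=\int_0^\kappa\frac{dx}{1+\tau x^{1/s}},\qquad q(\tau)=q_\infty(\tau)=\frac{\pi s}{\sin\pi s}\,\tau^{-s}.
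$$
On $\{q<1\}$, the function $\tau q/(1-q)$ is smallest at $q=1-s$, where it equals $P_s$.

*Step 1: upper bound.* Take this $\tau$ and set $\lambda_m=\tau\nu$. Then $D/n\to q$ by Riemann summation, and $L=O(n/M)=o(n/\log n)$. By Theorem 1, all $f$ with $\|f\|_n=0$ satisfy
$$\|f\|^2\le(q+o_P(1))\big(\|f\|^2+\tau\nu\|f\|_{\ell_2}^2\big).$$
Hence $\mathcal R(X)/\nu\le P_s+o_P(1)$.

*Step 2: lower bound.* We use the Marchenko–Pastur theorem in the form given by Pajor and Pastur (2009).

> Let $z_1,\dots,z_n\in\mathbb R^N$ be i.i.d., centered and isotropic, with $N/n\to\kappa$. Suppose that $\operatorname{Var}(z_1^\top Tz_1)=o(N^2)$ uniformly over $\|T\|_{\rm op}\le1$. Put $S=\frac1n\sum_iz_iz_i^\top$. Let $B$ be deterministic and symmetric, with a limiting spectral law whose Stieltjes transform is $G_0(z)=\int(x-z)^{-1}d\mu_0(x)$. For $t>0$, the spectral law of $B+tS$ converges in probability to a deterministic law whose Stieltjes transform satisfies
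> $$G(z)=G_0(\omega(z)),\qquad\omega(z)=z-\frac t{1+t\kappa G(z)}.$$

Suppose that $\zeta_0<\zeta<P_s$, and that along a subsequence $\mathcal R(X)\le\zeta_0\nu$ with probability bounded away from zero. We derive a contradiction.

Fix $\kappa\ge2$. Let $z_i$ list the first $J=\lceil\kappa n/M\rceil$ eigenfunctions of every kernel, evaluated at $x_i$, so that $N=MJ$. The blocks of $z_i$ are independent, centered and isotropic, with squared length $O(J)$. Thus
$$\operatorname{Var}(z_1^\top Tz_1)=O(MJ^2+N)=o(N^2).$$
Let $B$ be diagonal with entries $\zeta\nu/\mu_\ell-1$. It is bounded, and its limiting law $\mu_0$ is that of $\zeta x^{1/s}-1$ with $x$ uniform on $[0,\kappa]$.

On the event $\mathcal R(X)\le\zeta_0\nu$, the quadratic form of $B$ is at least $2\eta:=\zeta/\zeta_0-1$ on unit vectors of $\ker S$. By the ordinary Marchenko–Pastur law, $n-o_P(n)$ eigenvalues of $S$ exceed $(\sqrt\kappa-1)^2/2$. On the sum of their eigenspace and $\ker S$, the form of $B+tS$ is at least $\eta$ for a large enough constant $t$. This subspace has codimension $o_P(n)$. So the deterministic limit law of $B+tS$ is supported in $[\eta,\infty)$.

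It follows that $\omega$ is analytic near $(-\infty,\eta)$ and real on that interval, with $\omega'>0$ and $\omega(-\infty)=-\infty$. Hence $G_0=G\circ\omega^{-1}$ extends analytically, with real values, across an open half-line containing $\omega(0)$. By Stieltjes inversion, this half-line misses the support of $\mu_0$, which starts at $-1$. Therefore
$$w:=-\omega(0)=\frac{t}{1+t\kappa G(0)}>1.$$
With $\tau_\kappa=\zeta/(w-1)$, the equation at $z=0$ gives
$$
1>w\kappa G(0)=\int_0^\kappa\frac{w\,dx}{\zeta x^{1/s}+w-1}=\Big(1+\frac{\tau_\kappa}\zeta\Big)q_\kappa(\tau_\kappa).
$$

The function $(1+\tau/\zeta)q_2(\tau)$ tends to $2$ as $\tau\to0$ and to $\infty$ as $\tau\to\infty$. So the $\tau_\kappa$ stay in a compact subset of $(0,\infty)$. A limit point $\tau$ as $\kappa\to\infty$ satisfies $(1+\tau/\zeta)q(\tau)\le1$. This means $q(\tau)<1$ and $\zeta\ge\tau q/(1-q)\ge P_s$, a contradiction. ∎

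## Appendix E. Proofs for Section 6

*Proof of Proposition 8.* Let $H$ be an $M\times M$ Hadamard matrix. Let $t\in[0,1]$, $w\in[M]$ and $\varsigma\in\{\pm1\}$ be independent and uniform. Put $x^{(m)}=(t,\varsigma H_{mw})$ and
$$\mathcal H_m=\{\varsigma H_{mw}\,g(t):g\in W^{\alpha,2}[0,1]\},$$
normed by the Sobolev norm of $g$. These spaces are centered and mutually orthogonal. They inherit Assumptions 3 and 4 from the Sobolev space.

Divide $[0,1]$ into $\lceil3n/(M\log n)\rceil$ equal intervals. By Lemma 14, with probability tending to one there are an interval $I$ and an index $w_0$ such that no sample has $t\in I$ and $w=w_0$. Let $g$ be a bump in $I$ of unit Sobolev norm, and put $f_m=\varsigma H_{mw}H_{mw_0}g(t)$. Then
$$\sum_mf_m=\varsigma M\,\mathbf 1\{w=w_0\}\,g(t).$$
This function vanishes on $X$ and has squared norm $M\|g\|^2\gtrsim M(M\log n/n)^{1/s}$. ∎

*Proof of Theorem 9.* Put $v(f)=\sum_m\mathrm E\operatorname{Var}(f_m\mid\xi)$. Conditional independence gives $v(f)\le\|f\|^2$. Assumption 5, applied to single components, gives $\sum_m\|f_m\|^2\le Kv(f)$.

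So $\|f\|^2$ and $\sum_m\|f_m\|^2$ are equivalent up to the factor $K$. The noise bound in the proof of Theorem 2 and the lower bounds of Theorem 7 therefore change only by constants. It remains to prove a version of (5).

Let $\varepsilon=1/(6K)$. Assume $D:=\sum_mJ_m\le cn$ and $L:=\max_mJ_m\le cn/\log n$, with $c$ small in terms of $K$. Write $A=\bar A+\tilde A$, where $\bar A=\mathrm E[A\mid\xi_1,\dots,\xi_n]$. Conditionally on the $\xi_i$, the blocks of $\tilde A$ are independent and centered, with squared lengths at most $4J_m$.

The conditional row covariances $\Sigma_i$ are i.i.d. and block diagonal. They satisfy $0\preceq\Sigma_i\preceq LI$, $\mathrm E\Sigma_i\preceq I$ and $\operatorname{tr}\mathrm E\Sigma_i\le n$. For such operators, the intrinsic-dimension Bernstein inequality (Tropp, 2015, Chapter 7) gives
$$\Pr\Big(\Big\|\frac1n\sum_i\Sigma_i-\mathrm E\Sigma_1\Big\|_{\rm op}>\frac\varepsilon2\Big)\le Cn\,e^{-\varepsilon^2n/(CL)}.$$
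Condition on latent variables outside this event. Since $\langle f,\mathrm E\Sigma_1f\rangle=v(f)$, Lemma 12 applied to $\tilde A/2$ gives
$$|\tilde Af|^2/n\ge v(f)-\varepsilon|f|_\lambda^2\qquad\text{for all }f.$$

Next put $P=(\bar A^*\bar A+\varepsilon n)^{-1/2}\bar A^*$. Then $\|P\|_{\rm op}\le1$ and $|Pe_i|^2\le D/(\varepsilon n)$. Lemma 11 with $k=\lceil2\log n\rceil$ gives
$$\|P\tilde A\|_{\rm op}^2\le C(D/\varepsilon+L\log n)\le\varepsilon n.$$
For small $c$, the three failure probabilities total at most $1/n$. On the good event,
$$
2|\langle\bar Af,\tilde Af\rangle|=2\big|\langle(\bar A^*\bar A+\varepsilon n)^{1/2}f,P\tilde Af\rangle\big|\le|\bar Af|^2+2\varepsilon n|f|_\lambda^2 .
$$
Hence $\|f\|_n^2\ge v(f)-3\varepsilon|f|_\lambda^2$. Since $|f|_\lambda^2\le Kv(f)+\sum_m\lambda_m\|f_m\|_{\mathcal H_m}^2$, we conclude that
$$\|f\|^2\le Kv(f)\le2K\|f\|_n^2+\sum_m\lambda_m\|f_m\|_{\mathcal H_m}^2 .$$
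This replaces (5), and Lemma 13 applies with $B=2K$. ∎
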